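\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bS}{\mathbb{S}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\LR}{\textnormal{\textsc{lr}}}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\signrank}{signrk}
\newcommand{\Ind}{\operatorname{Ind}_{\ZZ_2}}

\title{Index and List Replicability: A Proof by Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blondal, Hatami, Hatami, Lalov, and Tretiak proved that a finite concept class with list replicability number $L$ has $\ZZ_2$-index at most $2L-1$. They deduced that no function of the index bounds sign-rank. Their argument converts a learner into a closed cover, then an open cover, then a partition of unity, and finally a map to a sphere.

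We give a short proof directly from the definitions. When the learner's output is encoded as a suitable real number, its first $2L$ moments distinguish every realizable distribution from its negation, and the difference of the two moment vectors gives the required map. The proof applies to partial classes and to every error below $1/2$. We also shorten the learning argument behind the separation from sign-rank.
\end{abstract}

\section{Introduction}

This paper concerns three measures of the complexity of a binary concept class: sign-rank, the $\ZZ_2$-index, and the list replicability number. We give an elementary proof of the inequality between the last two, and of the resulting separation between the first two. Throughout, the domain $\cX$ is finite, and a sign matrix is identified with the class of its rows.

\paragraph{Sign-rank.}
The \emph{sign-rank} $\signrank(A)$ of a sign matrix $A$ is the least rank of a real matrix whose entries are nonzero and have the signs prescribed by $A$. In other words, it is the least dimension in which the class can be realized by homogeneous halfspaces.

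\paragraph{The $\ZZ_2$-index.}
Consider the distributions on labeled examples that are consistent with some concept or with the negation of some concept. Flipping every label defines an involution $\mu\mapsto-\mu$ of this space. The index $\Ind(\cC)$ is the least dimension of a sphere to which the space has a continuous odd map. Frick, Hosseini, and Vasileuski~\cite{FHV} introduced this parameter and showed that $\Ind(\cC)\le\signrank(\cC)-1$. They asked whether, conversely, some function of the index bounds the sign-rank of total classes~\cite[Question~7]{FHV}.

\paragraph{List replicability.}
A learner is $L$-list-replicable if each realizable distribution has a list of $L$ accurate hypotheses that contains the learner's output with high probability~\cite{CMY,DPVV}. The least $L$ achievable at every accuracy and confidence is denoted by $\LR(\cC)$, and the least $L$ achievable at a fixed error $\epsilon$ by $\LR(\cC,\epsilon)$. Formal definitions are in Section~\ref{sec:prelim}.

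\subsection{Our results}

We give new proofs of the two main theorems of Blondal, Hatami, Hatami, Lalov, and Tretiak~\cite{BHHLT}. We state the first in the strongest form given there.

\begin{theorem}[{List size bounds index; \cite[Theorems~1.1 and~3.1]{BHHLT}}]\label{thm:index}
Let $\cC\subseteq\{\pm1,\star\}^{\cX}$ be a partial concept class over a finite domain, and let $0<\epsilon<1/2$. Then
\[
\Ind(\cC)\;\le\;2\LR(\cC,\epsilon)-1\;\le\;2\LR(\cC)-1.
\]
\end{theorem}

Our proof of Theorem~\ref{thm:index}, in Section~\ref{sec:moments}, invokes no earlier result. The second theorem answers the question of~\cite{FHV} in the negative.

\begin{theorem}[{Index does not bound sign-rank; \cite[Theorem~1.2]{BHHLT}}]\label{thm:sep}
For every prime power $q$ and $N=q^2+q+1$, there is an $N\times N$ sign matrix $B_q$ with
\[
\LR(B_q)\le3,\qquad \Ind(B_q)\le5,\qquad \signrank(B_q)\ge N^{1/4}.
\]
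\end{theorem}

\subsection{Technical overview}

\paragraph{The proof by covers.}
The proof of Theorem~\ref{thm:index} in~\cite{BHHLT} has five steps.
\begin{enumerate}
\item A characterization imported from~\cite{CCMY,SCD} turns the learner into a closed cover of the realizable distributions with overlap at most $L$.
\item The cover is merged with its mirror image.
\item By compactness, the closed sets are enlarged to open sets without increasing the overlap.
\item A subordinate partition of unity is chosen and symmetrized.
\item Its values are used as weights on a centrally symmetric set of vectors in general position in $\RR^{2L}$.
\end{enumerate}
The last step needs all but $2L$ of the weights to vanish exactly, and the first four steps serve to produce such weights. The learner's own output probabilities do not qualify. On a realizable $\mu$ they are only approximately sparse, and on $-\mu$, which need not be realizable, they can be arbitrary.

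\paragraph{The proof by moments.}
We replace general position by positivity, which lets us use the output probabilities as they are. Number the hypotheses, and record the output $h_j$ as the real number
\[
2j+\loss_\mu(h_j).
\]
On a realizable $\mu$, this number takes one of $L$ values with high probability. On $-\mu$ it can \emph{never} come close to those values, whatever the learner does: a different hypothesis changes the first term, and the same hypothesis changes the second. The polynomial of degree $2L$ with double roots at the $L$ values therefore has a smaller expectation on $\mu$ than on $-\mu$. Hence one of the first $2L$ moments differs.

\paragraph{The separation.}
As in~\cite{BHHLT}, the matrix $B_q$ comes from the projective plane of order $q$. This plane has $N=q^2+q+1$ points and $N$ lines, with $q+1$ points on each line. Two distinct points lie on exactly one line, and two distinct lines share exactly one point. The entry of $B_q$ at a line $\ell$ and a point $p$ is $+1$ if $p\in\ell$ and $-1$ otherwise. Its sign-rank was bounded by Alon, Moran, and Yehudayoff.

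\begin{theorem}[\cite{AMY}]\label{thm:amy}
For every prime power $q$, we have $\signrank(B_q)\ge (q+1)/\sqrt q\ge N^{1/4}$.
\end{theorem}

This bound is quoted in~\cite{BHHLT} as well. We do not simplify it, but we recall its standard proof in Appendix~\ref{app} for completeness.

Our learner for $B_q$ has the same three kinds of output as the one in~\cite{BHHLT}: a line, a single point, or the empty set. The difference is that it looks only at the first $k$ positive examples. Two one-line estimates then replace uniform convergence, the frequency threshold, and the comparison of different samples.

\subsection{Related work}

\paragraph{Topology and list replicability.}
Topological lower bounds on list size begin with Chase, Moran, and Yehudayoff~\cite{CMY} and Dixon, Pavan, Vander Woude, and Vinodchandran~\cite{DPVV}. Antipodal arguments through covers were developed in~\cite{CCMY,CMW,Sphere}. We take two observations from this line of work: the law of a learner's output varies continuously with the input distribution, and no hypothesis has loss below $1/2$ on both $\mu$ and $-\mu$.

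The closest earlier argument is that of~\cite{BHHLT}, whose map is also built from a weighted average of vectors in $\RR^{2L}$ indexed by hypotheses. Zhang~\cite{Zhang} has since applied Theorem~\ref{thm:index}, again working with covers. He also reports the exact values $\LR(B_q)=3$ and, for $q\ge4$, $\Ind(B_q)=4$, a refinement that we do not reprove. We know of no earlier proof of Theorem~\ref{thm:index} that avoids covers.

\paragraph{Moments.}
Testing a measure against a squared polynomial that vanishes on $L$ given points is a classical device. It is the usual proof that cyclic polytopes are neighborly~\cite{Gale}, and that a probability measure on the line with $L$ atoms is determined by its first $2L$ moments. Donoho and Tanner~\cite{DT} explain its relation to sparse nonnegative recovery. Obtaining an odd map by normalizing $F(x)-F(-x)$ is also standard~\cite{Mat}. Our contribution is to apply these devices to the output of a learner, encoded together with its loss.

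\subsection{Concluding remarks}

\paragraph{What the proof needs from the learner.}
We use the learner at a single confidence parameter $\delta$, which may be any positive number below $\bigl((1-2\epsilon)/2^{|\cX|+1}\bigr)^{2L}$. This is much smaller than the value of order $1/L$ that suffices for constructing a cover. It costs nothing in Theorem~\ref{thm:index}, because the definition of $\LR(\cC,\epsilon)$ provides every $\delta>0$. In return the odd map is explicit: before normalization, it is a polynomial in $\mu$ of degree at most $n(\delta)+2L$, where $n(\delta)$ is the sample size.

\section{Preliminaries}\label{sec:prelim}

\subsection{The index of a concept class}

A \emph{partial concept class} is a set $\cC\subseteq\{\pm1,\star\}^{\cX}$, where $\star$ means ``undefined''. A distribution $\mu$ on $\cX\times\{\pm1\}$ is \emph{realizable} by $\cC$ if some $c\in\cC$ satisfies $c(x)=b$ for all $(x,b)$ in its support. Let $\Delta_\cC$ be the set of realizable distributions, which we assume is nonempty. Define $(-\mu)(x,b)\coloneqq\mu(x,-b)$ and
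\[
\Delta_{\cC^\pm}\coloneqq\{\mu:\ \mu\in\Delta_\cC\ \text{ or }\ {-\mu}\in\Delta_\cC\}.
\]
We give this set the total variation topology, which is its usual topology as a subset of $\RR^{\cX\times\{\pm1\}}$.

\begin{definition}[$\ZZ_2$-index, \cite{FHV}]
The index $\Ind(\cC)$ is the least $d$ for which some continuous map $\Phi\colon\Delta_{\cC^\pm}\to\bS^d$ satisfies $\Phi(-\mu)=-\Phi(\mu)$ for all $\mu$.
\end{definition}

\subsection{List replicability}

A \emph{hypothesis} is a function $h\in\{\pm1\}^\cX$. Its \emph{loss} is $\loss_\mu(h)\coloneqq\Pr_{(x,b)\sim\mu}[h(x)\ne b]$. The loss is linear in $\mu$ and satisfies
\begin{equation}\label{eq:flip}
\loss_{-\mu}(h)=1-\loss_\mu(h).
\end{equation}
A \emph{learning rule} $\cA$ assigns a possibly random hypothesis $\cA(S)$ to every finite sequence $S$ of labeled examples. (A rule specified only on realizable samples may be extended arbitrarily.)

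\begin{definition}[List replicability, \cite{CMY,DPVV}]
A rule $\cA$ is \emph{$(\epsilon,L)$-list-replicable} for $\cC$ if for each $\delta>0$ there is a sample size $n=n(\delta)$ with the following property. Every $\mu\in\Delta_\cC$ has a list of $L$ hypotheses, repetitions allowed, each of loss at most $\epsilon$ on $\mu$, that contains $\cA(S)$ with probability at least $1-\delta$ when $S\sim\mu^n$.

We write $\LR(\cC,\epsilon)$ for the least $L$ admitting such a rule, and $\LR(\cC)\coloneqq\sup_{\epsilon>0}\LR(\cC,\epsilon)$.
\end{definition}

\section{Bounding the index and separating it from sign-rank}

\subsection{The moments of a learner give an odd map}\label{sec:moments}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
Let $\cA$ be $(\epsilon,L)$-list-replicable for $\cC$, and enumerate $\{\pm1\}^\cX$ as $h_1,\dots,h_M$. Fix $\delta>0$ with $\delta\,(2M)^{2L}<(1-2\epsilon)^{2L}$, and let $n=n(\delta)$.

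For every distribution $\mu$ on $\cX\times\{\pm1\}$, realizable or not, put
\[
y_j(\mu)\coloneqq 2j+\loss_\mu(h_j)\ \in\ [2j,\,2j+1].
\]
Draw $S\sim\mu^n$, and let $Y_\mu$ be the random variable that equals $y_j(\mu)$ when $\cA(S)=h_j$. Define
\[
F(\mu)\coloneqq\bigl(\E Y_\mu,\ \E Y_\mu^2,\ \dots,\ \E Y_\mu^{2L}\bigr)\in\RR^{2L}.
\]
The map $F$ is continuous, because $y_j(\mu)$ and $\Pr_{S\sim\mu^n}[\cA(S)=h_j]$ are polynomials in the masses $\mu(x,b)$.

We claim that $F(\mu)\ne F(-\mu)$ for every $\mu\in\Delta_{\cC^\pm}$. By symmetry we may assume that $\mu\in\Delta_\cC$. Let $h_{j_1},\dots,h_{j_L}$ be its list, and set
\[
Q(t)\coloneqq\prod_{r=1}^{L}\bigl(t-y_{j_r}(\mu)\bigr)^2 .
\]
The variable $Q(Y_\mu)$ vanishes with probability at least $1-\delta$ and never exceeds $(2M)^{2L}$. On the other hand, for every $i\in\{1,\dots,M\}$ and every $j\in\{j_1,\dots,j_L\}$,
\[
|y_i(-\mu)-y_j(\mu)|\ge1-2\epsilon .
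\]
Indeed, if $i\ne j$, the two numbers lie in intervals at distance at least $1$. If $i=j$, their difference is $1-2\loss_\mu(h_j)\ge1-2\epsilon$ by~\eqref{eq:flip}. Thus $Q(Y_{-\mu})$ is always at least $(1-2\epsilon)^{2L}$, and
\[
\E Q(Y_\mu)\;\le\;\delta\,(2M)^{2L}\;<\;(1-2\epsilon)^{2L}\;\le\;\E Q(Y_{-\mu}).
\]
Since $Q$ has degree $2L$, the first $2L$ moments of $Y_\mu$ and $Y_{-\mu}$ cannot all agree. This proves the claim.

Consequently,
\[
\Phi(\mu)\coloneqq\frac{F(\mu)-F(-\mu)}{\|F(\mu)-F(-\mu)\|_2}
\]
is a continuous map $\Delta_{\cC^\pm}\to\bS^{2L-1}$ with $\Phi(-\mu)=-\Phi(\mu)$. Hence $\Ind(\cC)\le2L-1$.
\end{proof}

\subsection{A list-replicable learner for the projective plane}

We identify a hypothesis with the set of points that it labels $+1$, so the concepts of $B_q$ are the lines.

\begin{theorem}[{\cite[Theorem~3.2]{BHHLT}}]\label{thm:plane}
For every prime power $q$, we have $\LR(B_q)\le3$.
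\end{theorem}

\begin{proof}
On a sample of size $n\ge1$, the learner sets $k=\lfloor\sqrt n\rfloor$ and acts as follows.
\begin{enumerate}
\item If there are fewer than $k$ positive examples, it outputs $\varnothing$.
\item If the first $k$ positive examples are all the same point $p$, it outputs $\{p\}$.
\item Otherwise, it outputs the line through the first two distinct positive points.
\end{enumerate}
It suffices to treat $0<\epsilon<1/2$. Let $\mu$ be realized by a line $\ell$, and let $m$ be the probability of a positive label. If $m=0$, the output is always $\varnothing$, which has loss $0$. So assume $m>0$, and write $a_p\coloneqq\mu(p,+1)/m$. Let the list consist of
\[
\ell,\qquad\quad \varnothing\ \text{ if } m\le\epsilon,\qquad\quad \{p\}\ \text{ if } a_p\ge1-\epsilon .
\]
The respective losses are $0$, $m$, and $m(1-a_p)$, all at most $\epsilon$. At most one point has $a_p\ge1-\epsilon>1/2$, so the list has at most three members.

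Take $n=k^2$. Step~3 can only output $\ell$. If Step~1 applies, then one of the $k$ consecutive blocks of $k$ examples contains no positive example. When $\varnothing$ is not on the list, this has probability at most $k(1-\epsilon)^k$. Finally, the positive examples in an infinite sample from $\mu$ are independent with law $(a_p)_p$, so Step~2 leaves the list with probability at most
\[
\sum_{p\,:\,a_p<1-\epsilon}a_p^k\;\le\;(1-\epsilon)^{k-1}.
\]
The total failure probability is at most $(k+1)(1-\epsilon)^{k-1}$. This bound does not depend on $\mu$ and tends to $0$ as $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Theorem~\ref{thm:plane} gives $\LR(B_q)\le3$, so $\Ind(B_q)\le5$ by Theorem~\ref{thm:index}. The sign-rank bound is Theorem~\ref{thm:amy}.
\end{proof}

\appendix
\section{The sign-rank of the projective plane}\label{app}

The following is Forster's method~\cite{Forster}, applied to $B_q$ as in~\cite{AMY}. Nothing in this appendix is new.

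\begin{proof}[Proof of Theorem~\ref{thm:amy}]
Let $d=\signrank(B_q)$. We may assume that $d<N$. Choose $u_\ell,v_p\in\RR^d$ such that each $\langle u_\ell,v_p\rangle$ is nonzero with sign $(B_q)_{\ell p}$. After a small perturbation, any $d$ of the $v_p$ form a basis.

Consider $g(T)=\prod_p\|Tv_p\|$ on matrices of determinant $1$. By Hadamard's inequality, the $d$ smallest factors have product at least $\alpha$. Since they come from a basis, the largest of them is at least $\beta\|T\|$. Here $\alpha,\beta>0$ depend only on the vectors $v_p$. Thus $g(T)\ge\alpha(\beta\|T\|)^{N-d}$, so $g$ attains its minimum at some $T$.

Replace $v_p$ by $Tv_p$ and $u_\ell$ by $(T^{-1})^{\top}u_\ell$, and rescale all vectors to unit length. The signs are unchanged, and the identity now minimizes $g$. Differentiating $\log g(e^{tE})$ at $t=0$ gives $\sum_p\langle v_p,Ev_p\rangle=0$ for every matrix $E$ of trace zero. Hence $\sum_pv_pv_p^\top$ is a multiple of the identity, and comparing traces shows that it equals $(N/d)I$.

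Let $Z$ be the $0/1$ incidence matrix, let $J$ be the all-ones matrix, and put $W=Z-\frac{q+1}{N}J$. The entries of $W$ have the signs of $B_q$ and absolute value at least $(q+1)/N$. From $ZZ^\top=qI+J$ and $ZJ=(q+1)J$ we get $WW^\top=qI-\frac qNJ$, so $W$ has operator norm $\sqrt q$. By Cauchy--Schwarz and $|\langle u_\ell,v_p\rangle|\le1$,
\[
\sqrt q\,N\;\ge\;\sum_{\ell,p}W_{\ell p}\langle u_\ell,v_p\rangle\;\ge\;\frac{q+1}{N}\sum_{\ell,p}\langle u_\ell,v_p\rangle^2\;=\;\frac{(q+1)N}{d}.
\]
Therefore $d\ge(q+1)/\sqrt q\ge\sqrt{q+1}\ge N^{1/4}$.
\end{proof}

\end{document}
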